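# Critical exponents for the regularity of optimal controls and states of the degenerate *p*-Laplace equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much regularity optimality forces in a box-constrained tracking problem for the $p$-Laplace equation, with $p>2$, a bounded convex domain, an $L^2$ target, and zero an admissible control. For $p<3$, every locally optimal control has bounded variation and its state belongs to $W^{2,2}$. The natural regularity $|\nabla u|^{(p-2)/2}\nabla u\in W^{1,2}$ of optimal states holds for $p<6$. If controls of both signs are admissible, neither threshold can be raised, even for continuous targets. The counterexamples rest on a dead core theorem for optimal solutions. As an application, we determine, up to the endpoint, the worst-case order with which linear finite elements approximate optimal states in the natural distance.

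**Keywords:** $p$-Laplacian, optimal control, Sobolev regularity, dead cores, finite element method

**MSC 2020:** 49N60, 49K20, 35J92, 65N30

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded convex domain, and let $p>2$, $\alpha>0$, and $u_d\in L^2(\Omega)$. We consider the problem

$$\text{Minimize}\quad J(q,u):=\frac12\|u-u_d\|_2^2+\frac\alpha2\|q\|_2^2 \tag{1a}$$

subject to the state equation

$$-\Delta_pu:=-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1b}$$

and, for real numbers $q_a<q_b$ with $0\in[q_a,q_b]$, the constraint

$$q\in\mathcal Q_{\rm ad}:=\{q\in L^2(\Omega)\mid q_a\le q\le q_b\text{ a.e.}\}. \tag{1c}$$

For $\beta>0$, we write $\boldsymbol V_\beta(\xi):=|\xi|^{\beta-1}\xi$, and we set $\boldsymbol S:=\boldsymbol V_{p-1}$ and $\boldsymbol F:=\boldsymbol V_{p/2}$.

Hirn and Wollner [11] prove finite element error estimates for (1) under the hypothesis that all states lie in $W^{2,2}(\Omega)$; see their Assumption 7.2.4. The hypothesis serves to provide $\boldsymbol F(\nabla u)\in W^{1,2}(\Omega)$. For $p>2$ and $q_a<0<q_b$, both properties fail for suitable admissible controls (Remark 7.4). This leads to our question: *Do they hold when the control is optimal?*

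For a prescribed right-hand side, much is known. Cianchi and Maz'ya [8] show that $q\in L^2$ implies $\boldsymbol V_{p-1}(\nabla u)\in W^{1,2}$. For sufficiently regular $q$, the exponent $p-1$ can be replaced by any $\beta>\frac{p-1}2$; see [9] and, for estimates up to the boundary, [14, 15]. Brasco and Santambrogio [5] obtain $\boldsymbol F(\nabla u)\in W^{1,2}_{\rm loc}$ from $q\in W^{s,p/(p-1)}_{\rm loc}$ with $s>\frac{p-2}p$. Optimality conditions for quasilinear problems of this kind are derived by regularization in [6, 7, 13], and [6] also draws conclusions on the regularity of controls. For $p>2$, however, the adjoint equation degenerates where $\nabla u=0$. We know of no earlier result that gives differentiability of optimal controls across this set or identifies its limits.

The difficulty is circular. To estimate $\nabla q$ from the adjoint equation, one needs negative powers of $|\nabla u|$ to be integrable, and the known bounds of this kind require derivatives of $q$. We close the circle with the weight $|q|+|\nabla u|^{p/3}$. Theorem 5.1 shows that every locally optimal pair $(\bar q,\bar u)$ satisfies

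$$\boldsymbol V_\beta(\nabla\bar u)\in W^{1,2}(\Omega)\quad\text{for all}\quad\beta>\beta_*:=\max\Big\{\frac{p-1}2,\frac{2p-3}3\Big\},$$

together with corresponding statements for $\bar q$. If $q_a<0<q_b$, then $\beta_*$ cannot be lowered (Theorems 7.1 and 7.3). Under this sign condition, the main cases are as follows.

| Property | Holds for all $L^2$ targets if | Fails for a continuous target if |
|---|---|---|
| $\bar q\in BV(\Omega)$ | $p<3$ | $p>3$ |
| $\bar u\in W^{2,2}(\Omega)$ | $p<3$ | $p\ge3$ |
| $\boldsymbol F(\nabla\bar u)\in W^{1,2}(\Omega)$ | $p<6$ | $p>6$ |

Moreover, $\bar q\in H^s(\Omega)$ for some $s=s(p)>\frac12$, while no fixed $s>\frac12$ works for all $p$ and all targets. The case $p=3$ in the first row and the endpoint $\beta=\beta_*$ for $p>3$, which includes $p=6$ in the last row, remain open.

A scaling argument explains the exponents. On a region where the state is flat, a bump of width $r$ and height $t$ costs $t^{2p-2}r^{-2p}$ per unit volume, and it gains an amount of order $t$ if the target oscillates with it. The balance gives $|\nabla u|\sim r^{3/(2p-3)}$ and $|q|\sim|\nabla u|^{p/3}$. To realize this on infinitely many scales in a nonconvex problem, we need regions on which global minimizers are exactly flat. These are supplied by Theorem 6.1: for $q_a<0<q_b$, an optimal pair vanishes identically inside a ball on which the target is zero and the state is sufficiently small.

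Section 2 collects notation and basic facts. Section 3 derives a regularized optimality system, and Section 4 proves weighted estimates for the state equation. They are combined in Section 5. Sections 6 and 7 treat dead cores and sharpness, and Section 8 gives the finite element application.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_t$ for the norm of $L^t(\Omega)$ and $(\cdot,\cdot)$ for the $L^2$ inner product. Integrals without a domain are taken over $\Omega$. Constants hidden in $\lesssim$ and $\sim$ may depend on the data and on fixed exponents, but not on the parameters $\varepsilon,r,h$ below. We put $Q:=\max\{-q_a,q_b\}$. Local optimality refers to the $L^2$ distance between controls.

We use $\boldsymbol V_\beta$ for scalars as well. It is locally Lipschitz if $\beta\ge1$ and globally $\beta$-Hölder if $\beta\le1$, and $\boldsymbol V_\beta\circ\boldsymbol V_\gamma=\boldsymbol V_{\beta\gamma}$. Hence, for bounded $f$, membership of $\boldsymbol V_\beta(f)$ in $W^{1,2}$ or $BV$ is preserved when $\beta$ increases. We also have

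$$|\xi-\zeta|^\beta\lesssim|\boldsymbol V_\beta(\xi)-\boldsymbol V_\beta(\zeta)|\qquad(\beta\ge1), \tag{2}$$

$$(\boldsymbol S(\xi)-\boldsymbol S(\zeta))\cdot(\xi-\zeta)\sim(|\xi|+|\zeta|)^{p-2}|\xi-\zeta|^2\ge|\xi-\zeta|^p. \tag{3}$$

### 2.2 Properties of the state equation

For $\varepsilon\in[0,1]$, let $\boldsymbol S_\varepsilon(\xi):=(\varepsilon^2+|\xi|^2)^{(p-2)/2}\xi$, and let $u_\varepsilon(q)\in W_0^{1,p}(\Omega)$ be the unique solution of

$$-\operatorname{div}\boldsymbol S_\varepsilon(\nabla u)=q. \tag{4}$$

We write $u(q)$ if $\varepsilon=0$. To a solution with $\varepsilon>0$ we associate

$$\mu:=(\varepsilon^2+|\nabla u|^2)^{1/2},\qquad w:=\mu^{p-2},\qquad\Theta:=|q|+\mu^{p/3},$$

$$A:=D\boldsymbol S_\varepsilon(\nabla u)=w\big(\mathrm{Id}+(p-2)\mu^{-2}\nabla u\otimes\nabla u\big).$$

Thus $w\,\mathrm{Id}\le A\le(p-1)w\,\mathrm{Id}$. For $q\in H^1(\Omega)$ and $\delta>0$, we put

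$$N_\delta:=\int w\,\Theta^{\delta-1}|\nabla q|^2.$$

Two classical results will be used. First, if (4) holds in the unit ball and $|u|,|q|\le M$, then $u$ is bounded in $C^{1,\gamma_0}$ on the half ball, where $\gamma_0>0$ and the bound depend only on $d,p,M$; see [16]. Second, if $\varepsilon>0$, $\partial\Omega\in C^\infty$, and $q\in C_c^\infty(\Omega)$, then $u\in C^\infty(\overline\Omega)$ by [12] and Schauder theory. We call the latter situation the *smooth case*.

**Lemma 2.1.** *Let $\varepsilon\in[0,1]$ and $|q|\le Q$.*

(i) *The solution of (4) satisfies $|u|+|\nabla u|\le L$, where $L$ depends only on $d,p,Q$, and an upper bound for $\operatorname{diam}\Omega$. It is bounded in $C^{1,\gamma_0}_{\rm loc}(\Omega)$, uniformly in $\varepsilon$ and $q$.*

(ii) *Let $\Omega_n\supset\Omega$ be convex domains tending to $\Omega$ in the Hausdorff distance. Let $\varepsilon_n\to\varepsilon$ in $[0,1]$, $|q_n|\le Q$, and $q_n\rightharpoonup q$ in $L^2(\Omega)$. Then the corresponding solutions on $\Omega_n$ converge to $u_\varepsilon(q)$ uniformly on $\Omega$ and in $C^1_{\rm loc}(\Omega)$.*

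*Proof.* Given a supporting hyperplane, choose coordinates in which it is $\{x_1=0\}$ and $\Omega\subset\{0<x_1<\ell\}$, where $\ell=\operatorname{diam}\Omega$. Define $\Psi(x_1)$ by $\Psi(0)=0$ and $\boldsymbol S_\varepsilon(\Psi')=Q(\ell-x_1)$. Comparison gives $|u|\le\Psi\le(Q\ell)^{1/(p-1)}x_1$. Therefore

$$|u(x)|\le(Q\ell)^{1/(p-1)}\operatorname{dist}(x,\partial\Omega). \tag{5}$$

The interior estimate applied to $y\mapsto u(x+ry)/r$, with $r=\operatorname{dist}(x,\partial\Omega)$, proves (i).

In (ii), part (i) gives compactness in the stated topologies. Every limit is Lipschitz, solves (4), and vanishes on $\partial\Omega$ by (5). Uniqueness finishes the proof. □

In particular, global minimizers of (1) exist by the direct method, and (4) may be tested with any function in $W_0^{1,1}(\Omega)$.

## 3 Regularized optimality system

We approximate a given local minimizer by adapted penalization, in the manner of [3]. The penalty acts on the state alone, so that the approximate control remains a pointwise function of the adjoint.

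**Lemma 3.1.** *Let $(\bar q,\bar u)$ be locally optimal. For small $\varepsilon>0$, there are $q_\varepsilon\in\mathcal Q_{\rm ad}$, $u_\varepsilon:=u_\varepsilon(q_\varepsilon)$, and $z_\varepsilon\in H_0^1(\Omega)$ such that*

$$-\operatorname{div}(A\nabla z_\varepsilon)=g_\varepsilon:=2u_\varepsilon-\bar u-u_d, \tag{6a}$$

$$q_\varepsilon=\min\{q_b,\max\{q_a,-z_\varepsilon/\alpha\}\}. \tag{6b}$$

*As $\varepsilon\to0$, we have $q_\varepsilon\to\bar q$ in $L^2(\Omega)$, and $u_\varepsilon\to\bar u$ uniformly and in $C^1_{\rm loc}(\Omega)$.*

*Proof.* Let $\bar q$ be optimal among the admissible controls with $\|q-\bar q\|_2\le\rho$. By Lemma 2.1, the functional

$$J_\varepsilon(q):=J(q,u_\varepsilon(q))+\tfrac12\|u_\varepsilon(q)-\bar u\|_2^2$$

has a minimizer $q_\varepsilon$ on this set. Along any sequence $\varepsilon\to0$ with $q_\varepsilon\rightharpoonup q$,

$$J(q,u(q))+\tfrac12\|u(q)-\bar u\|_2^2\le\liminf J_\varepsilon(q_\varepsilon)\le\limsup J_\varepsilon(q_\varepsilon)\le J(\bar q,\bar u)\le J(q,u(q)).$$

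Hence $u(q)=\bar u$, so $q=\bar q$, and $\|q_\varepsilon\|_2\to\|\bar q\|_2$. This proves the convergence statements. The ball constraint is thus inactive for small $\varepsilon$.

Fix such an $\varepsilon$ and $q\in\mathcal Q_{\rm ad}$. The quotients $v_\tau:=\tau^{-1}\big(u_\varepsilon(q_\varepsilon+\tau(q-q_\varepsilon))-u_\varepsilon\big)$ solve

$$-\operatorname{div}(A_\tau\nabla v_\tau)=q-q_\varepsilon,\qquad A_\tau:=\int_0^1D\boldsymbol S_\varepsilon(\nabla u_\varepsilon+s\tau\nabla v_\tau)\,\mathrm ds\ge\varepsilon^{p-2}\mathrm{Id}.$$

By Lemma 2.1, $A_\tau\to A$ boundedly and pointwise as $\tau\downarrow0$. Thus $v_\tau\rightharpoonup v$ in $H_0^1(\Omega)$, where $-\operatorname{div}(A\nabla v)=q-q_\varepsilon$. Defining $z_\varepsilon$ by (6a), we obtain from minimality

$$0\le(g_\varepsilon,v)+\alpha(q_\varepsilon,q-q_\varepsilon)=(z_\varepsilon+\alpha q_\varepsilon,q-q_\varepsilon).$$

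This variational inequality is equivalent to (6b). □

The next estimate uses test functions of the type introduced for measure data in [4].

**Lemma 3.2.** *We have $q_\varepsilon\in H_0^1(\Omega)$. For each $\delta>0$, the quantity $N_\delta$ associated with $(q_\varepsilon,u_\varepsilon)$ is bounded independently of $\varepsilon$.*

*Proof.* By (6b), $q_\varepsilon\in H_0^1(\Omega)$, and $\nabla z_\varepsilon=-\alpha\nabla q_\varepsilon$ almost everywhere on $\{\nabla q_\varepsilon\ne0\}$. Since $\Theta$ is bounded, it suffices to consider $\delta\le1$. Let $\psi(0)=0$ and $\psi'(s)=(|s|+\varepsilon^{p/3})^{\delta-1}$. Then $\Theta^{\delta-1}\le\psi'(q_\varepsilon)$, and testing (6a) with $-\psi(q_\varepsilon)$ gives

$$\alpha N_\delta\le\|g_\varepsilon\|_1\|\psi(q_\varepsilon)\|_\infty\le\delta^{-1}(Q+1)^\delta\|g_\varepsilon\|_1\lesssim1.\qquad\square$$

## 4 Weighted estimates for the *p*-Laplace equation

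Optimality plays no role in this section. We start from a standard integration by parts in which convexity gives the boundary term a sign; compare [8, 14].

**Lemma 4.1.** *In the smooth case, put $G:=\sum_iA\nabla\partial_iu\cdot\nabla\partial_iu$. Then $w|\nabla^2u|^2\le G$ and $A\nabla\mu\cdot\nabla\mu\le G$. For every Lipschitz function $\phi\ge0$,*

$$\int\big(\phi G+\mu A\nabla\mu\cdot\nabla\phi\big)\le\int\phi\,\nabla q\cdot\nabla u. \tag{7}$$

*Proof.* The pointwise bounds follow from $A\ge w\,\mathrm{Id}$, the identity $\mu\nabla\mu=\sum_i\partial_iu\nabla\partial_iu$, and the Cauchy–Schwarz inequality.

Let $\sigma:=w\nabla u$, so that $\partial_i\sigma=A\nabla\partial_iu$. Multiply $-\operatorname{div}\partial_i\sigma=\partial_iq$ by $\phi\,\partial_iu$, sum, and integrate. The right-hand side of (7) minus the left-hand side equals

$$-\int_{\partial\Omega}\phi\,\partial_\nu u\;\partial_\nu\sigma\cdot\nu,$$

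where $\nu$ is the outer normal. On $\partial\Omega$ we have $\sigma=w\,\partial_\nu u\,\nu$ and $q=0$. Hence $0=\operatorname{div}\sigma=\partial_\nu\sigma\cdot\nu+Hw\,\partial_\nu u$, where $H\ge0$ is the sum of the principal curvatures. The displayed term is therefore nonnegative. □

The following lemma is the key step. It bounds negative powers of $\mu$ by the degenerate quantity $N_\delta$, without any condition on the sign of $q$.

**Lemma 4.2.** *Let $0<m<p-1$ and $a>m\max\{\frac3p,\frac2{p-1}\}$. There is $\delta>0$ such that, for all $\varepsilon\in(0,1]$ and $q\in H_0^1(\Omega)$ with $|q|\le Q$,*

$$K:=\int\Theta^a\mu^{-m}\lesssim1+N_\delta.$$

*Proof.* If $a<2$, then $\Theta^a\mu^{-m}\le1+\Theta^2\mu^{-2m/a}$, and the pair $(2,2m/a)$ again satisfies the hypotheses. So assume $a\ge2$, and consider first the smooth case. Set

$$b:=m+2-p<1,\qquad\delta:=a-\frac{3m}p>0,\qquad\phi:=\Theta^{a-2}\mu^{-b},\qquad I:=\int\phi G.$$

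Then $K=\int\phi\Theta^2/w$. Since $\mu\le\Theta^{3/p}$, we have $\phi\mu^2=\Theta^{a-2}\mu^{p-m}\le\Theta^{1+\delta}$, and thus

$$\int\phi\,\mu^2\Theta^{-2}w|\nabla q|^2\le N_\delta. \tag{8}$$

Next,

$$\mu\nabla\phi=\phi\Big(\frac{(a-2)p}{3}\,\frac{\mu^{p/3}}\Theta-b\Big)\nabla\mu+(a-2)\,\phi\,\frac\mu\Theta\nabla|q|.$$

The first term in the parentheses is nonnegative. With $b_+:=\max\{b,0\}$, it follows from (7), (8), and the Cauchy–Schwarz inequality that

$$(1-b_+)I\le\int\phi\mu|\nabla q|+C\int\phi\frac\mu\Theta G^{1/2}w^{1/2}|\nabla q|\lesssim(K+I)^{1/2}N_\delta^{1/2}. \tag{9}$$

Where $|q|\le\mu^{p/3}$, the integrand of $K$ is at most $2^a\mu^{p\delta/3}\lesssim1$. Elsewhere, (4) gives $\Theta^2\le4q^2\lesssim w^2|\nabla^2u|^2\le wG$. Hence $K\lesssim1+I$. Inserting this into (9) yields $K+I\lesssim1+N_\delta$. The constant depends on the domain only through a bound for its diameter.

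In the general case, fix $\varepsilon$. Choose smooth convex domains $\Omega_n\supset\Omega$ tending to $\Omega$, and $q_n\in C_c^\infty(\Omega)$ with $|q_n|\le Q$ that converge to $q$ in $H^1$ and almost everywhere. By Lemma 2.1 and $\mu_n\ge\varepsilon$, the weights in $N_\delta$ converge boundedly almost everywhere. Thus $N_\delta$ converges, and Fatou's lemma applies to $K$. □

The last lemma converts regularity of a power of $q$ into regularity of the state. As $\kappa$ runs from $1$ to $\infty$, it connects the exponent $\frac{p-1}2$ of [9, 14] with the exponent $p-1$ of [8].

**Lemma 4.3.** *Let $\kappa>1$, $|q|\le Q$, and $f:=\boldsymbol V_\kappa(q)\in BV(\Omega)$. Then, for $\beta:=\frac{(p-1)\kappa}{\kappa+1}$, we have $\boldsymbol V_\beta(\nabla u(q))\in W^{1,2}(\Omega)$ and*

$$\|\nabla\boldsymbol V_\beta(\nabla u(q))\|_2^2\lesssim1+|Df|(\Omega).$$

*Proof.* We begin with the smooth case. Put $b:=p-2\beta<1$ and $I:=\int\mu^{2\beta-2}|\nabla^2u|^2$. By (7) with $\phi=\mu^{-b}$,

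$$(1-b_+)I\le\int\mu^{-b}\nabla q\cdot\nabla u.$$

We truncate $q$ at the variable level $k:=\mu^{(p-1)/(\kappa+1)}$, which satisfies

$$k\mu^{-b}=\mu^{\beta-1},\qquad k^{\kappa-1}=\mu^{1-b}.$$

Let $q_1:=\max\{-k,\min\{q,k\}\}$ and $q_2:=q-q_1$. Since $q_1$ vanishes on the boundary, integration by parts gives

$$\Big|\int\mu^{-b}\nabla q_1\cdot\nabla u\Big|\lesssim\int k\mu^{-b}|\nabla^2u|\lesssim I^{1/2}.$$

For the other part, $|\nabla k|\lesssim k\mu^{-1}|\nabla^2u|$ implies

$$\int\mu^{1-b}|\nabla q_2|\le\int_{\{|q|>k\}}\mu^{1-b}(|\nabla q|+|\nabla k|)\lesssim\int|q|^{\kappa-1}|\nabla q|+I^{1/2}.$$

Consequently,

$$\|\nabla(\mu^{\beta-1}\nabla u)\|_2^2\lesssim I\lesssim1+\int|q|^{\kappa-1}|\nabla q|. \tag{10}$$

In general, extend $f$ by zero. This adds at most $Q^\kappa\mathcal H^{d-1}(\partial\Omega)$ to its variation. Let $f_n$ be mollifications, compactly supported in smooth convex domains $\Omega_n\supset\Omega$ tending to $\Omega$, and set

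$$q_n:=f_n(f_n^2+n^{-2})^{\frac{1-\kappa}{2\kappa}}.$$

Then $q_n\in C_c^\infty(\Omega_n)$, $|q_n|\le Q$, $q_n\to q$ almost everywhere, and $|q_n|^{\kappa-1}|\nabla q_n|\le|\nabla f_n|$. Apply (10) with $\varepsilon=1/n$, and pass to the limit by Lemma 2.1 and weak lower semicontinuity. □

## 5 Regularity of optimal solutions

We can now prove the first main result.

**Theorem 5.1 (Regularity of local minimizers).** *Let $\Omega$ be bounded and convex, $p>2$, $u_d\in L^2(\Omega)$, and $0\in[q_a,q_b]$. Every locally optimal pair $(\bar q,\bar u)$ of (1) satisfies:*

(i) *$\boldsymbol V_\kappa(\bar q)\in W_0^{1,t}(\Omega)$ whenever $\kappa\ge1$, $\kappa>\frac{2p-3}p$, and $1\le t<\frac{2p-2}{2p-3}$;*

(ii) *$\bar q\in H^s(\Omega)$ for $0<s<\frac{p-1}{2p-3}$;*

(iii) *$\boldsymbol V_\beta(\nabla\bar u)\in W^{1,2}(\Omega)$ for $\beta>\beta_*$.*

*In particular, $\bar q\in W_0^{1,1}(\Omega)$ and $\bar u\in W^{2,2}(\Omega)$ if $p<3$, and $\boldsymbol F(\nabla\bar u)\in W^{1,2}(\Omega)$ if $p<6$.*

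*Proof.* (i) We may assume $t>1$. There is $\delta>0$ with

$$2\kappa-1-\delta>(p-2)\max\Big\{\frac3p,\frac2{p-1}\Big\}.$$

Indeed, this follows from $\kappa>\frac{2p-3}p$ if $p\ge3$, and from $\kappa\ge1$ if $p<3$. Put

$$a:=\frac{(2\kappa-1-\delta)t}{2-t},\qquad m:=\frac{(p-2)t}{2-t}.$$

The upper bound on $t$ means that $m<p-1$, so Lemma 4.2 applies. For the controls of Lemma 3.1, Hölder's inequality gives

$$\int\big(|q_\varepsilon|^{\kappa-1}|\nabla q_\varepsilon|\big)^t\le N_\delta^{t/2}\Big(\int\Theta^a\mu^{-m}\Big)^{1-t/2}.$$

Both factors are bounded by Lemmas 3.2 and 4.2. Hence $\boldsymbol V_\kappa(q_\varepsilon)$ is bounded in $W_0^{1,t}(\Omega)$. It converges to $\boldsymbol V_\kappa(\bar q)$ in $L^2(\Omega)$, which proves (i).

(ii) For $1<t<\frac{2p-2}{2p-3}$, the choice $\kappa=2/t$ is allowed in (i). Extending $\bar q$ by zero and using (2), we find for $y\in\mathbb R^d$ that

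$$\int_{\mathbb R^d}|\bar q(\cdot+y)-\bar q|^2\lesssim\int_{\mathbb R^d}|\boldsymbol V_\kappa(\bar q)(\cdot+y)-\boldsymbol V_\kappa(\bar q)|^t\lesssim|y|^t.$$

Thus $\bar q\in H^s$ for all $s<t/2$.

(iii) By (i), Lemma 4.3 applies for every $\kappa>\kappa_*:=\max\{1,\frac{2p-3}p\}$. Since $\frac{(p-1)\kappa_*}{\kappa_*+1}=\beta_*$, this covers $\beta_*<\beta<p-1$. Larger exponents follow from the boundedness of $\nabla\bar u$. □

## 6 Dead cores

The next theorem shows that optimal controls can vanish on open sets, although the cost contains no sparsity term. We use a local energy method in the spirit of [2]. The coercive term arises from combining the state and adjoint equations by means of the homogeneity of $\boldsymbol S$.

**Theorem 6.1 (Dead cores).** *Let $p>2$, $q_a<0<q_b$, and $\Gamma>0$, and let $B_R$ be a ball with closure in $\Omega$. There is $\eta_0=\eta_0(B_R,\Gamma)>0$, depending also on $\Omega,p,\alpha,q_a,q_b$, with the following property. If $\|u_d\|_2\le\Gamma$, $u_d=0$ on $B_R$, and a locally optimal pair satisfies $\|\bar u\|_{L^2(B_R)}\le\eta_0$, then $\bar u=\bar q=0$ on the concentric ball $B_{R/2}$.*

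Global minimizers satisfy $\|\bar u\|_2\le2\|u_d\|_2$, so for them the smallness condition holds whenever the target is small enough.

*Proof.* We use Lemma 3.1 and omit the index $\varepsilon$. Let $\eta$ be Lipschitz with $0\le\eta\le1$, and let $\lambda$ be the supremum of $\mu$ on $\{\eta\ne0\}$. Set

$$U:=\int\eta^2u^2,\qquad Z:=\int\eta^2z^2,\qquad P:=\int\eta^2|qz|,$$

$$X:=\int\eta^2w|\nabla u|^2,\qquad Y:=\int\eta^2w|\nabla z|^2,\qquad T:=\int w|\nabla\eta|^2(u^2+z^2).$$

Implicit constants below do not depend on $\eta$. With $q_*:=\min\{-q_a,q_b\}$, formula (6b) gives

$$qz\le0,\qquad|q|\le|z|/\alpha,\qquad z^2\le\alpha|qz|+|q|z^2/q_*.$$

Testing (4) with $-\eta^2z|z|\in W_0^{1,1}(\Omega)$ yields $\int\eta^2|q|z^2\lesssim\lambda^{p/2}Z^{1/2}(Y+T)^{1/2}$. We also test (6a) with $\eta^2z$. By Young's inequality,

$$Z\lesssim P+\lambda^p(Y+T),\qquad Y\lesssim\int\eta^2|gz|+T. \tag{11}$$

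*Step 1: A global bound.* For $\eta\equiv1$, we have $T=0$, $Y\lesssim Z^{1/2}$, and $P=-\int w\nabla u\cdot\nabla z\lesssim Y^{1/2}$. Thus $Z\lesssim Z^{1/4}+Z^{1/2}$, and

$$\int\big(z^2+w|\nabla z|^2\big)\lesssim1. \tag{12}$$

*Step 2: A local inequality.* Fix $\eta$ supported in $\overline{B_R}$. On this ball, $g-u=u-\bar u\to0$ uniformly as $\varepsilon\to0$. Testing (4) with $\eta^2u$ and using (11), we obtain

$$X+Y\lesssim U+Z+T+o(1). \tag{13}$$

Now test (6a) with $\eta^2u$ and (4) with $\eta^2z$:

$$U+o(1)=\int\eta^2A\nabla u\cdot\nabla z+2\int\eta u\,A\nabla z\cdot\nabla\eta,$$

$$-P=\int\eta^2w\nabla u\cdot\nabla z+2\int\eta z\,w\nabla u\cdot\nabla\eta.$$

We subtract $p-1$ times the second identity from the first. Since

$$|A\nabla u-(p-1)w\nabla u|=(p-2)\varepsilon^2\mu^{p-4}|\nabla u|\le(p-2)\varepsilon w,$$

the leading terms cancel up to $o(1)$ by (12). Hence

$$U+(p-1)P\lesssim(X+Y)^{1/2}T^{1/2}+o(1).$$

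Together with (11) and (13), this gives

$$U+Z\lesssim(U+Z+T)^{1/2}T^{1/2}+\lambda^p(U+Z+T)+o(1).$$

So there is $\lambda_0>0$ such that

$$U+Z\lesssim T+o(1)\qquad\text{if }\lambda\le\lambda_0. \tag{14}$$

*Step 3: Iteration.* For $R/2\le\rho\le R$, put

$$E(\rho):=\limsup_{\varepsilon\to0}\int_{B_\rho}(u^2+z^2),\qquad M(\rho):=\sup_{B_\rho}|\nabla\bar u|.$$

Interpolation between $L^2$ and the $C^{1,\gamma_0}$ bound of Lemma 2.1 provides $\vartheta>0$ such that

$$M(\rho)^{p-2}\lesssim\|\bar u\|_{L^2(B_\rho)}^{2\vartheta}\le\min\{\eta_0^{2\vartheta},E(\rho)^\vartheta\}.$$

For small $\eta_0$, we have $M(R)<\lambda_0$. Since $\mu\to|\nabla\bar u|$ uniformly on $B_R$, (14) then implies

$$E(\rho')\lesssim(\rho-\rho')^{-2}M(\rho)^{p-2}E(\rho)\qquad(R/2\le\rho'<\rho\le R).$$

By (12), it follows that $E(3R/4)\lesssim\eta_0^{2\vartheta}$. Moreover, $E_n:=E(R/2+2^{-n}R/4)$ satisfies $E_{n+1}\le C4^nE_n^{1+\vartheta}$. Choose $\eta_0$ so small that $CE_0^\vartheta\le4^{-1/\vartheta}$. Induction gives $E_n\le4^{-n/\vartheta}E_0$, so $E(R/2)=0$. Thus $\bar u=0$ on $B_{R/2}$, and there $\bar q=-\Delta_p\bar u=0$. □

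## 7 Sharpness of the exponents

In this section we assume $q_a<0<q_b$. The bounded convex domain $\Omega$ and the parameter $\alpha>0$ are arbitrary. The two terms in $\beta_*$ have different causes. The first is a hypersurface of critical points. To certify global optimality in this example, we use smallness of the adjoint, as is done for semilinear equations in [1].

**Theorem 7.1 (A critical sphere).** *Let $p>2$ and $q_a<0<q_b$. There is $u_d\in C_c^1(\Omega)$ for which (1) has a unique global minimizer, and its state satisfies $\boldsymbol V_\beta(\nabla\bar u)\notin W^{1,2}(\Omega)$ for $0<\beta\le\frac{p-1}2$.*

*Proof.* Let $0<r_1<r_2<r_3$, $\overline{B_{r_3}(x_0)}\subset\Omega$, and $\rho:=|x-x_0|$. Choose a smooth function $s(\rho)$ that is positive on $(r_1,r_2)$, negative on $(r_2,r_3)$, and zero elsewhere, with

$$s=\rho^{1-d}(r_2^d-\rho^d)\ \text{ near }r_2,\qquad|s|=e^{-1/|\rho-r_i|}\ \text{ near }r_i\text{ in }(r_1,r_3),\quad i=1,3.$$

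Define

$$u^0:=-\int_\rho^\infty\boldsymbol V_{1/(p-1)}(s(\rho'))\,\mathrm d\rho',\qquad q^0:=-\Delta_pu^0=-\rho^{1-d}(\rho^{d-1}s)'.$$

The function $q^0$ is smooth and is constant near $\rho=r_2$. In view of the exponential decay at $r_1$ and $r_3$, we have $|\nabla q^0|\lesssim|\nabla u^0|$. For the same reasons, the field $D\boldsymbol S(\nabla u^0)\nabla q^0=(p-1)|s|^{(p-2)/(p-1)}\nabla q^0$ is smooth. For small $\tau>0$, put

$$\bar u:=\tau u^0,\qquad\bar q:=\tau^{p-1}q^0,\qquad z:=-\alpha\bar q,\qquad u_d:=\bar u+\operatorname{div}\big(D\boldsymbol S(\nabla\bar u)\nabla z\big).$$

Then $\bar q\in\mathcal Q_{\rm ad}$, $u_d\in C_c^1(\Omega)$, and $|\nabla z|\le C\tau^{p-2}|\nabla\bar u|$.

For a feasible pair $(q,u)$, let $e:=u-\bar u$ and $\boldsymbol R:=\boldsymbol S(\nabla u)-\boldsymbol S(\nabla\bar u)-D\boldsymbol S(\nabla\bar u)\nabla e$. Expanding the squares gives

$$J(q,u)-J(\bar q,\bar u)=\frac12\|e\|_2^2+\frac\alpha2\|q-\bar q\|_2^2-\int\boldsymbol R\cdot\nabla z.$$

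We have $|\nabla\bar u||\boldsymbol R|\lesssim(|\nabla\bar u|+|\nabla u|)^{p-2}|\nabla e|^2$. Where $|\nabla e|<\frac12|\nabla\bar u|$, this is Taylor's formula. Elsewhere, it follows from $|\boldsymbol R|\lesssim(|\nabla\bar u|+|\nabla u|)^{p-2}|\nabla e|$. By (3),

$$\Big|\int\boldsymbol R\cdot\nabla z\Big|\le C\tau^{p-2}(q-\bar q,e)\le\frac14\|e\|_2^2+\frac\alpha4\|q-\bar q\|_2^2$$

for small $\tau$. So $(\bar q,\bar u)$ is the unique global minimizer.

Near $\rho=r_2$, the radial derivative of $\boldsymbol V_\beta(\nabla\bar u)$ has modulus comparable to $|\rho-r_2|^{\beta/(p-1)-1}$. This is not square integrable if $\beta\le\frac{p-1}2$. □

The second cause is oscillation. Let $\mathcal C_r$ be the family of cubes $r(i+(0,1)^d)$, $i\in\mathbb Z^d$, contained in $\Omega$. For a vector field $\xi$, define the seminorm

$$\omega(\xi,r):=\sum_{C\in\mathcal C_r}\inf_{\zeta\in\mathbb R^d}\int_C|\xi-\zeta|.$$

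Poincaré's inequality on cubes, (2), and Hölder's inequality give

$$\omega(\xi,r)\le\|\xi\|_1,\qquad\omega(\xi,r)\lesssim r|D\xi|(\Omega),\qquad\omega(\xi,r)\lesssim\big(r\|\nabla\boldsymbol V_\beta(\xi)\|_2\big)^{1/\beta}\quad(\beta\ge1). \tag{15}$$

Fix $v\in C_c^\infty((0,1)^d)$ with $\|\Delta v\|_\infty=1$. Given a ball $D\subset\Omega$, let $v_r(x):=v(x/r-i)$ on each cube $r(i+(0,1)^d)\subset D$, and $v_r:=0$ elsewhere. For a target $y$, we remove the constant from the cost and write

$$j_y(q):=\tfrac12\|u(q)\|_2^2-(y,u(q))+\tfrac\alpha2\|q\|_2^2,\qquad j(y):=\min_{\mathcal Q_{\rm ad}}j_y.$$

**Lemma 7.2.** *Suppose that $y$ and some globally optimal state for $y$ vanish on $D$. For every $a>0$, there is $c>0$ such that, for all small $r$,*

$$j(y-ar^2\Delta v_r)\le j(y)-c\,r^{2p/(2p-3)}.$$

*Proof.* Let $(q^0,u^0)$ be the optimal pair in question. Both components vanish on $D$. Hence, for $t>0$, the function $u^0+tv_r$ is the state of $q:=q^0-t^{p-1}\Delta_pv_r$. With the norms of $v$ taken over the unit cube, scaling gives

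$$j_{y-ar^2\Delta v_r}(q)-j(y)=\theta_r\Big(\frac{t^2}2\|v\|_2^2-at\|\nabla v\|_2^2+\frac\alpha2t^{2p-2}r^{-2p}\|\Delta_pv\|_2^2\Big),$$

where $\theta_r\to|D|$ is the total volume of the cubes used.

Take $t=\tau r^{2p/(2p-3)}$, so that $t^{2p-2}r^{-2p}=\tau^{2p-3}t$. For a sufficiently small fixed $\tau$ and all small $r$, the expression in parentheses is at most $-\frac12at\|\nabla v\|_2^2$. Finally, $|q|\lesssim t^{p-1}r^{-p}\to0$ on $D$, so $q$ is admissible for small $r$. □

Sums of rescaled bumps are a familiar source of counterexamples when the right-hand side can be prescribed; see, e.g., [17]. Here only the target is at our disposal, and the minimizers are not known explicitly. Theorem 6.1 allows us to iterate Lemma 7.2 nonetheless.

**Theorem 7.3 (Oscillating minimizers).** *Let $p>3$ and $q_a<0<q_b$. There is $u_d\in C_c(\Omega)$ such that every global minimizer $(\bar q,\bar u)$ satisfies*

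$$\limsup_{r\to0}r^{-s}\omega(\nabla\bar u,r)=\infty\qquad\text{for all }s>\frac3{2p-3}. \tag{16}$$

*Consequently:*

(i) *$\boldsymbol V_\beta(\nabla\bar u)\notin W^{1,2}(\Omega)$ for $0<\beta<\frac{2p-3}3$, and $\nabla\bar u\notin BV(\Omega)$;*

(ii) *$\boldsymbol V_\kappa(\bar q)\notin BV(\Omega)$ for $1\le\kappa<\frac{2p-3}p$;*

(iii) *$\bar q\notin H^s(\Omega)$ for $s>\frac p{2p-3}$.*

*Proof. Step 1: Construction of the target.* Fix a ball $B^0$ with closure in $\Omega$, and put $y_0:=0$. We construct targets $y_n\in C_c^\infty(B^0)$ and balls $B^n\subset B^0$ such that $y_n$ and all globally optimal states for $y_n$ vanish on $B^n$. This holds for $n=0$.

Given $y_{n-1}$ and $B^{n-1}$, choose disjoint balls $D,B'\subset B^{n-1}$. If targets converge uniformly to $y_{n-1}$, then by Lemma 2.1 their globally optimal states converge uniformly, along subsequences, to globally optimal states for $y_{n-1}$. The latter vanish on $B'$. Hence there is $a_n\in(0,2^{-n}]$ such that all globally optimal states for all targets $y$ with $\|y-y_{n-1}\|_\infty\le a_n$ satisfy

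$$\|u\|_{L^2(B')}\le\eta_0(B',|\Omega|^{1/2}).$$

We also require that

$$L|\Omega|\,a_n\le2^{-n-2}b_l\qquad(1\le l<n), \tag{17}$$

where the numbers $b_l>0$ were fixed at the earlier stages by (18) below.

Apply Lemma 7.2 on $D$ with $a=a_n$. For a sufficiently small $r_n\le2^{-n}$, the target $y_n:=y_{n-1}+f_n$ with $f_n:=-a_nr_n^2\Delta v_{r_n}$ satisfies

$$b_n:=j(y_{n-1})-j(y_n)\ge r_n^{\frac{2p}{2p-3}+\frac1n}. \tag{18}$$

We have $\|f_n\|_\infty=a_n$, $|y_n|\le1$, and $y_n=0$ on $B'$. By Theorem 6.1, we may take for $B^n$ the ball concentric with $B'$ of half the radius. This completes the induction, and we set $u_d:=\lim y_n\in C_c(\Omega)$.

*Step 2: Proof of (16).* By (17), $|j_{u_d}-j_{y_n}|\le b_n/4$ on $\mathcal Q_{\rm ad}$. Every global minimizer for $u_d$ therefore satisfies

$$j(y_{n-1})-(f_n,\bar u)\le j_{y_n}(\bar q)\le j(y_n)+b_n/2.$$

Since $\nabla v_{r_n}$ has mean zero on each cube and $|\nabla v_{r_n}|\lesssim r_n^{-1}$, we get

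$$b_n/2\le(f_n,\bar u)=a_nr_n^2\int\nabla v_{r_n}\cdot\nabla\bar u\lesssim r_n\,\omega(\nabla\bar u,r_n),$$

with a constant independent of $n$. Together with (18), this proves (16).

*Step 3: Consequences.* Since $\frac3{2p-3}<1$, assertion (i) follows from (15) and (16), where we may increase $\beta$ to ensure $\beta\ge1$.

In (ii), we may likewise assume $\kappa>1$. If $\boldsymbol V_\kappa(\bar q)$ had bounded variation, Lemma 4.3 would contradict (i), because $\frac{(p-1)\kappa}{\kappa+1}<\frac{2p-3}3$.

For (iii), suppose that $\bar q\in H^s(\Omega)$ with $\frac p{2p-3}<s<1$. Extend $\bar q$ to an element of $H^s(\mathbb R^d)$ bounded by $Q$, and let $q^r$ be its convolution with an even mollifier of width $r$. By the Fourier transform,

$$\|\nabla q^r\|_2\lesssim r^{s-1},\qquad\|q^r-\bar q\|_{H^{-1}(\mathbb R^d)}\lesssim r^{1+s}.$$

Hence (3) gives $\|\nabla(u(q^r)-\bar u)\|_p\lesssim r^{(1+s)/(p-1)}$. For $\frac{p-1}2<\beta<p-1$, Lemma 4.3 gives $\|\nabla\boldsymbol V_\beta(\nabla u(q^r))\|_2^2\lesssim r^{s-1}$. By (15),

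$$\omega(\nabla\bar u,r)\lesssim r^{\frac{1+s}{p-1}}+r^{\frac{1+s}{2\beta}}.$$

As $\frac{1+s}{p-1}>\frac3{2p-3}$, this contradicts (16) for $\beta$ close to $\frac{p-1}2$. □

For $p>3$, the supremum of the exponents $s$ for which all optimal controls lie in $H^s$ is thus between $\frac{p-1}{2p-3}$ and $\frac p{2p-3}$. We do not determine its exact value.

**Remark 7.4.** Without optimality, no exponent $\beta<p-1$ is possible in Theorem 5.1(iii), for any $p>2$. Build $v_{r_n}$ on disjoint balls $D_n\subset\Omega$, and put $u:=\tau\sum_nr_n^{p/(p-1)}v_{r_n}$. Then $|\Delta_pu|\le\tau^{p-1}\|\Delta_pv\|_\infty$, so $u$ is a feasible state for small $\tau$. However,

$$\int_{D_n}|\nabla\boldsymbol V_\beta(\nabla u)|^2\gtrsim|D_n|\,r_n^{\frac{2\beta}{p-1}-2},$$

which is unbounded if $r_n\to0$ fast enough. This applies in particular to $\beta=1$ and $\beta=p/2$.

## 8 FE approximation of optimal states

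Finally, let $d\in\{2,3\}$, and let $\Omega$ be convex and polyhedral. Let $\mathbb T_h$ be a shape regular family of simplicial meshes, and let $u_h$ be the continuous piecewise linear Galerkin solution of (1b) with right-hand side $\bar q$. Writing $S_K$ for the patch of elements touching $K$, we have by [10], see also [11, Lemma 7.6.1 and (7.42)],

$$\|\boldsymbol F(\nabla\bar u)-\boldsymbol F(\nabla u_h)\|_2^2\lesssim\sum_{K\in\mathbb T_h}\inf_{\zeta\in\mathbb R^d}\int_{S_K}|\boldsymbol F(\nabla\bar u)-\boldsymbol F(\zeta)|^2. \tag{19}$$

**Corollary 8.1 (Convergence order at an optimal control).** *Let $p>2$, and let $(\bar q,\bar u)$ be locally optimal. For $0<\gamma\le1$ with $\gamma<\frac{3p}{4p-6}$,*

$$\|\boldsymbol F(\nabla\bar u)-\boldsymbol F(\nabla u_h)\|_2\lesssim h^\gamma. \tag{20}$$

*In particular, $\gamma=1$ is allowed if $p<6$. Conversely, let $p>6$ and $q_a<0<q_b$, and let $(\bar q,\bar u)$ be a global minimizer for the target of Theorem 7.3. Then (20) fails for every $\gamma>\frac{3p}{4p-6}$ on any sequence of nested quasi-uniform meshes with $h_n\sim2^{-n}$.*

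*Proof.* Put $\beta:=p/(2\gamma)>\beta_*$ and $\xi:=\boldsymbol V_\beta(\nabla\bar u)$. By Theorem 5.1, $\xi\in W^{1,2}(\Omega)$. Let $\xi_K$ be its mean value on $S_K$. We have $\boldsymbol F=\boldsymbol V_\gamma\circ\boldsymbol V_\beta$, and $\boldsymbol V_\gamma$ is $\gamma$-Hölder. By the Hölder and Poincaré inequalities, the right-hand side of (19) is bounded by a multiple of

$$\sum_K\int_{S_K}|\xi-\xi_K|^{2\gamma}\lesssim\Big(\sum_K\int_{S_K}|\xi-\xi_K|^2\Big)^\gamma\lesssim h^{2\gamma}\|\nabla\xi\|_2^{2\gamma}.$$

For the converse, suppose that (20) holds, without loss of generality with $\gamma\le1$. Put $s:=2\gamma/p<1$. By (2), $\|\nabla\bar u-\nabla u_{h_n}\|_1\lesssim2^{-ns}$. The field $\nabla(u_{h_n}-u_{h_{n-1}})$ is piecewise constant on $\mathbb T_{h_n}$, so its total variation is bounded by a multiple of $2^n$ times its $L^1$ norm. Summation gives $|D\nabla u_{h_n}|(\Omega)\lesssim2^{n(1-s)}$. For $r\sim2^{-n}$, (15) yields

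$$\omega(\nabla\bar u,r)\lesssim2^{-ns}+r\,2^{n(1-s)}\lesssim r^s.$$

By (16), $s\le\frac3{2p-3}$, that is, $\gamma\le\frac{3p}{4p-6}$. □
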